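\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.} }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf RANDOM SCALING OF WEIBULLIAN RISKS:\\ WHEN MOMENTS DETERMINE THE TAIL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
Let $S$ and $Y$ be independent positive risks, where $S$ has a Weibullian tail and $Y$ is only assumed to have finite moments $m_n$. We prove that the asymptotics of $m_n$ determine the exact tail asymptotics of $SY$ if and only if $m_{n-1}m_{n+1}/m_n^2=1+O(1/n)$. An analogous criterion holds for a wider class of unbounded factors $S$ with smooth tails, including the lognormal. We also characterize the risks $Y$ for which $SY$ is again Weibullian, and the risks which are a factor of some Weibullian risk. For generalized gamma $S$, and under a quantitative form of the criterion, we find the optimal rate at which a polynomial error in the moments passes to the tail. As an application, we determine all independent random intervals over which the supremum of a fractional Brownian motion has a Weibullian tail.

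\bigskip

\noindent\textit{Keywords and phrases}: product of random variables; Weibullian tail behavior; moment asymptotics; Tauberian theorem; Gaussian chaos; supremum of fractional Brownian motion.
\end{quote}

\section{Introduction}

Let $S$ and $Y$ be positive random variables (rvs). Here and below, the factors of a product are independent. The moments of $SY$ are always the products of those of $S$ and $Y$, whereas the known formulas for its tail require both factors to be regular. We call $S$ \emph{Weibullian} if
\begin{equation}\label{W}
\pk{S>u}\sim g(u)\exp(-Lu^p),\quad u\to\infty,
\end{equation}
where $L,p>0$, the function $g$ is regularly varying at infinity, and $\sim$ means that the ratio tends to $1$.

The product of two Weibullian rvs is Weibullian. This was shown by Arendarczyk and D\c{e}bicki (2011) for power functions $g$, by Hashorva and Weng (2014) for ultimately monotone $g$, and by D\c{e}bicki, Farkas and Hashorva (2013) in general. By Theorem 3.1 in Hashorva et al.\ (2010), the conclusion also holds if $S$ is Weibullian and $Y$ is bounded, with a regularly varying tail at its endpoint.

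These conditions are only sufficient, and they exclude such a simple factor as a geometric rv. This raises the question of which features of $Y$ the tail of $SY$ really depends on. One half of the answer is immediate: if $SY$ and $SY^*$ have equivalent tails, then $Y$ and $Y^*$ have equivalent moments. Our main result says exactly when the converse is true.

\begin{theorem}\label{main}
Let $S$ be Weibullian, and let $Y$ be a positive rv with $m_n=\E Y^n<\infty$ for all $n\ge1$.\\
(a) Suppose that
\begin{equation}\label{crit}
\frac{m_{n-1}m_{n+1}}{m_n^2}=1+O(1/n),\quad n\to\infty.
\end{equation}
Then for every positive rv $Y^*$
\[
\pk{SY^*>u}\sim\pk{SY>u},\ u\to\infty\quad\Longleftrightarrow\quad \E (Y^*)^n\sim m_n,\ n\to\infty .
\]
(b) If \eqref{crit} fails, then there is a positive rv $Y^*$ such that $\E(Y^*)^r\sim\E Y^r$ as $r\to\infty$ through the reals, and
\[
\limsup_{u\to\infty}\frac{\pk{SY^*>u}}{\pk{SY>u}}=\infty .
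\]
\end{theorem}

Condition \eqref{crit} involves neither a density nor regular variation. It holds for all Weibullian rvs and is preserved by products. It also holds for every $Y$ with an increasing failure rate, since $m_n/n!$ is then log-concave, see Barlow et al.\ (1963). It fails for the lognormal law, and for some laws with tails lighter than Gaussian (Remark \ref{ex}).

Our second result gives the necessary and sufficient form of the closure theorems quoted above. For Weibullian $S$, the product $SY$ is Weibullian if and only if
\begin{equation}\label{WM}
m_n\sim h(n)\,c^n\,(n/e)^{\kappa n},\quad n\to\infty,
\end{equation}
for some $\kappa\ge0$, $c>0$ and some regularly varying function $h$, see Theorem \ref{mult}. If \eqref{WM} holds, we say that $Y$ has \emph{Weibullian moments}.

Passing from moments to tails is a classical Tauberian problem. On the logarithmic scale it is treated by Kasahara (1978). Exact asymptotics were obtained by Feigin and Yashchin (1983) and Balkema et al.\ (1995) when the exponentially tilted laws are asymptotically normal and a side condition, such as log-concavity, holds. Janson (2010) obtains them when the moments are exact ratios of products of gamma functions. Our sufficiency proofs use the tilting method of the first two of these works on exact asymptotics, which is also that of Rootz\'en (1987) and Balkema et al.\ (1993). What is new is that the tilted laws of $Y$ need not be smooth or convergent, and that the resulting condition is necessary. The closest necessary and sufficient condition known to us is the ratio Tauberian theorem of Stadtm\"uller and Trautner (1979), which has no smoothing factor and is confined to functions of polynomial growth. For converse results on products in max-domains of attraction see Jacobsen et al.\ (2009) and Hashorva and Pakes (2010), and for the role of Weibullian products in dependence modeling see Engelke et al.\ (2019).

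We apply our results to\\
$\diamond$ Gaussian chaos and Gaussian scale mixtures, for which Weibullian moments turn out to be equivalent to a Weibullian tail,\\
$\diamond$ the supremum of a fractional Brownian motion over an independent random interval, whose length may have a lattice distribution.

Section 2 contains the general form of Theorem \ref{main}, the characterizations of Weibullian products, and the remainder theorem. The applications follow in Section 3 and the proofs in Section 4.

\section{Moment-Determinate and Weibullian Products}

We consider factors $S$ whose logarithm has a Gaussian tail in the sense of Balkema et al.\ (1993). Precisely, we assume that
\begin{equation}\label{G1}
\pk{S>e^w}\sim\gamma(w)e^{-\psi(w)},\quad w\to\infty,
\end{equation}
where, on some half-line, $\gamma>0$ is of class $C^1$, $\psi$ is of class $C^3$, $\psi''>0$, and
\begin{equation}\label{G2}
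\psi'\to\infty,\qquad \psi'''=o\bigl((\psi'')^{3/2}\bigr),\qquad \gamma'/\gamma=o\bigl((\psi'')^{1/2}\bigr).
\end{equation}
For large $r$ define $w_r$ and $s_r$ by
\[
\psi'(w_r)=r,\qquad s_r=\psi''(w_r)^{-1/2}.
\]
A Weibullian rv satisfies these assumptions with $\psi(w)=Le^{pw}$. Indeed, by the representation theorem for regularly varying functions (Bingham et al.\ (1987), Section 1.3), $g(e^w)$ is equivalent to a smooth $\gamma(w)$ with bounded $\gamma'/\gamma$. In this case
\begin{equation}\label{xr}
e^{w_r}=x_r:=\Bigl(\frac r{pL}\Bigr)^{1/p},\qquad s_r^2=\frac1{pr}.
\end{equation}
Other examples are the standard lognormal law, for which $s_r=1$, and the tails $\exp(-e^u)$ and $\exp(-(\log u)^q)$ with $q>1$.

For a positive rv $Y$ with finite moments of all positive orders we write, for real $r>0$,
\[
M(r)=\E Y^r,\qquad K(r)=\log M(r),\qquad z_r=K'(r),\qquad v(r)=K''(r).
\]
Thus $z_r$ and $v(r)$ are the mean and the variance of $Z=\log Y$ under the tilted law $d\PP_r=Y^rd\PP/M(r)$. For large $u$ let $r=r(u)$ be the unique large solution of $w_r+z_r=\log u$, and put
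\begin{equation}\label{B}
B(u)=\pk{S>e^{w_r}}\,M(r)e^{-rz_r}.
\end{equation}
The factor $M(r)e^{-rz_r}$ is the best bound for $\pk{Y\ge e^{z_r}}$ given by Markov's inequality with a real power.

\begin{theorem}\label{gen}
Let $S$ satisfy \eqref{G1} and \eqref{G2}, and let $Y$ be a positive rv with finite moments of all positive orders. The following statements are equivalent.\\
(i) $v(r)=O(s_r^2)$ as $r\to\infty$.\\
(ii) For every positive rv $Y^*$, we have $\pk{SY^*>u}\sim\pk{SY>u}$ if and only if $\E(Y^*)^r\sim M(r)$.\\
(iii) For every positive rv $Y^*$ with $\E(Y^*)^r\sim M(r)$, we have $\pk{SY^*>u}=O(\pk{SY>u})$.\\
(iv) $\liminf_{u\to\infty}\pk{SY>u}/B(u)>0$.
\end{theorem}

The bound $\pk{SY>u}\le(1+o(1))B(u)$ holds for every $Y$, see \eqref{keyB}. So the moments determine the tail precisely when this bound has the right order.

We next identify the factors which preserve the Weibullian class.

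\begin{theorem}\label{mult}
Let $S$ satisfy \eqref{W} and let $Y$ be any positive rv. Then $SY$ is Weibullian if and only if $Y$ has Weibullian moments. If \eqref{WM} holds, then as $u\to\infty$
\begin{equation}\label{formula}
\pk{SY>u}\sim\frac{h(r)\,g(x_r)}{\sqrt{1+p\kappa}}\,e^{-(\kappa+1/p)r},\qquad\text{where } r=\Bigl(\frac{(pL)^{1/p}u}{c}\Bigr)^{p/(1+p\kappa)}.
\end{equation}
\end{theorem}

For Weibullian $Y$, formula \eqref{formula} reduces to Theorem 2.1(b) in D\c{e}bicki et al.\ (2013). By Karamata's Tauberian theorem, $\kappa=0$ corresponds to a bounded $Y$ with a regularly varying tail at its endpoint $c$.

If nothing is assumed about the other factor, a larger class appears.

\begin{theorem}\label{div}
Let $Y$ be a positive rv. There is a positive rv $S$ such that $SY$ is Weibullian if and only if all moments of $Y$ of positive order are finite and
\begin{equation}\label{divc}
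v(r)=O(1/r),\qquad v'(r)=o(r^{-3/2}),\quad r\to\infty.
\end{equation}
\end{theorem}

\begin{rem}\label{ex}
We show in Section 4 that \eqref{crit} is equivalent to $v(r)=O(1/r)$. Hence \eqref{WM} implies \eqref{divc}, which implies \eqref{crit}.

As an example, let $\pk{Y=k}$ be proportional to $\exp(-k^q)$, $k=1,2,\ldots$ For $0<q<2$ the maximum of the unimodal function $x^re^{-x^q}$ is negligible compared with its integral $\Gamma((r+1)/q)/q$. Therefore $Y$ has Weibullian moments, although it is not Weibullian when $q\ge1$. For $q>2$ choose $r\sim qk^q$ so that $k$ and $k+1$ have equal mass under $\PP_r$. Both masses tend to $1/2$, so $rv(r)$ is at least of order $k^{q-2}$, and \eqref{crit} fails.
\end{rem}

The last result of this section measures the accuracy lost in passing from moments to tails. It covers half-normal, gamma and Weibull factors $S$.

\begin{theorem}\label{rate}
Let $b,L,p,\kappa,\delta$ be positive constants.\\
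(a) Let $S$ have a density proportional to $x^{b-1}\exp(-Lx^p)$, $x>0$. Let $Y,Y^*$ be positive rvs with finite moments of all positive orders such that, for all large real $r$,
\begin{equation}\label{ratec}
v(r)\le\kappa/r,\qquad \E(Y^*)^r/M(r)=1+O(r^{-\delta}).
\end{equation}
Then
\begin{equation}\label{rater}
\frac{\pk{SY^*>u}}{\pk{SY>u}}=1+O\bigl(r(u)^{-\delta/(1+p\kappa)}\bigr),\quad u\to\infty.
\end{equation}
(b) The rate is optimal. If $\pk{S>x}=\exp(-x^p)$ and $\pk{Y>y}=\exp(-y^{1/\kappa})$, then there is a $Y^*$ satisfying \eqref{ratec} for which $O$ cannot be replaced by $o$ in \eqref{rater}.
\end{theorem}

\section{Applications}

In both applications a Weibullian factor is built into the model, so that the exact tail can be read from the moments.

\subsection{Gaussian chaos and Gaussian scale mixtures}
Let $\xi$ be a standard Gaussian vector in $\R^d$, and let $f$ be a measurable function with $f(tx)=t^\alpha f(x)$ for all $t>0$ and some $\alpha>0$. Hashorva et al.\ (2015) derive the tail of the Gaussian chaos $f(\xi)$ from smoothness and non-degeneracy assumptions on $f$. In the next theorem $f$ need not even be bounded on the unit sphere.

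\begin{theorem}\label{chaos}
Let either $X=f(\xi)$ with $\pk{X>0}>0$, or $X=\mathcal NY$ with an $N(0,1)$ rv $\mathcal N$ and a positive rv $Y$. Then $X$ has a Weibullian tail if and only if $\max(X,0)$ has Weibullian moments. If $h,c,\kappa$ are the parameters of these moments, then $\kappa>0$ and
\[
\pk{X>u}\sim\frac{h(r)}{\sqrt{2\pi\kappa r}}\,e^{-\kappa r},\qquad r=(u/c)^{1/\kappa},\quad u\to\infty.
\]
\end{theorem}

Remark \ref{ex} shows that this equivalence is false for general rvs.

\subsection{Supremum of fractional Brownian motion over random intervals}
Let $B_H$ be a standard fractional Brownian motion with Hurst index $H\in(0,1)$. For an independent rv $T>0$ put $Q_T=\sup_{t\in[0,T]}B_H(t)$. It is known (see Theorem D.3 in Piterbarg (1996)) that for some $C_H>0$
\begin{equation}\label{Q1}
\pk{Q_1>u}\sim C_Hu^{\beta}e^{-u^2/2},\qquad\beta=\max(1/H-3,-1).
\end{equation}
Arendarczyk and D\c{e}bicki (2011) and D\c{e}bicki et al.\ (2013) obtain the exact tail of $Q_T$ for Weibullian $T$.

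\begin{theorem}\label{fbm}
(a) $Q_T$ is Weibullian if and only if $T$ has Weibullian moments.\\
(b) Let all $m_n=\E T^n$ be finite. Then \eqref{crit} holds if and only if $\pk{Q_{T^*}>u}\sim\pk{Q_T>u}$ for every independent $T^*>0$ with $\E(T^*)^n\sim m_n$.\\
(c) Let $\lambda>0$. Suppose that $\E e^{zT}$ is finite for $z<\lambda$ and extends meromorphically to a neighborhood of $\lambda$, with $\E e^{zT}\sim A(1-z/\lambda)^{-k}$ as $z\uparrow\lambda$ for some $A>0$ and some integer $k\ge1$. Then, with $r=(H\lambda^{2H}u^2)^{1/(1+2H)}$,
\[
\pk{Q_T>u}\sim\sqrt{\frac{2\pi}{1+2H}}\,\frac{AC_H}{(k-1)!}\,r^{k-1/2}\Bigl(\frac rH\Bigr)^{\beta/2}\exp\Bigl(-\frac{1+2H}{2H}\,r\Bigr),\quad u\to\infty.
\]
\end{theorem}

\begin{rem}
Statement (c) makes no assumption on the other singularities on the line $\operatorname{Re}z=\lambda$. It applies to every unbounded, almost surely finite absorption time of a finite Markov chain in discrete time, periodic or not. Such a $T$ is not Weibullian.
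\end{rem}

\section{Proofs}

We write $\E_r$ for the expectation under $\PP_r$. A star marks the quantities associated with $Y^*$. The letters $C$ and $c_1$ denote positive constants which may change from line to line.

We use two standard facts. First, unbounded positive rvs with equivalent tails and finite moments have equivalent moments. Indeed, in $\E X^r=r\int_0^\infty u^{r-1}\pk{X>u}du$ the range $u\le u_0$ contributes at most $u_0^r=o(\E X^r)$. Second, if $S$ satisfies \eqref{W}, then
\begin{equation}\label{momS}
\E S^r\sim\sqrt{2\pi r/p}\;x_r^{\,r}\,\pk{S>x_r}\sim\sqrt{2\pi r/p}\;g(x_r)\,x_r^{\,r}e^{-r/p}.
\end{equation}
To see this, take $g$ bounded away from $0$ and $\infty$ on bounded sets and substitute $t=Lu^p$. This gives $\E S^r\sim L^{-r/p}\Gamma(1+r/p)\,\E g((G/L)^{1/p})$, where $G$ is a gamma rv with shape $r/p$. The last expectation is equivalent to $g(x_r)$ by the uniform convergence theorem and Potter's bounds, and Stirling's formula yields \eqref{momS}. In particular, a Weibullian rv has Weibullian moments with $\kappa=1/p$.

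The first lemma is a version of the local limit theorem of Balkema et al.\ (1993). We include the proof because we need convergence uniformly on the whole line.

\begin{lemma}\label{kernel}
Under \eqref{G1} and \eqref{G2}, all moments of $S$ of positive order are finite. As $r\to\infty$, we have $rs_r\to\infty$ and $s_{r+t/s_r}/s_r\to1$ locally uniformly in $t$. Moreover,
\[
N_r(y):=e^{rs_ry}\,\frac{\pk{S>e^{w_r+s_ry}}}{\pk{S>e^{w_r}}}\to e^{-y^2/2}\quad\text{uniformly in }y\in\R.
\]
\end{lemma}

\pf{Lemma \ref{kernel}}
Put $\sigma=(\psi'')^{-1/2}$. By \eqref{G2} we have $\sigma'\to0$. Hence $\sigma(w)=o(w)$ and $\sigma(w+y\sigma(w))/\sigma(w)\to1$ locally uniformly in $y$. Since $dw_r/dr=s_r^2$, the derivative of $1/s_r$ equals $-\sigma'(w_r)$ and also tends to $0$. The claims on $s_r$ follow in the same way.

Let $\ell_r(w)=\log\gamma(w)-\psi(w)+rw$. Taylor's formula and \eqref{G2} give
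\[
\ell_r(w_r+s_ry)-\ell_r(w_r)\to-y^2/2
\]
locally uniformly, so $N_r$ converges locally uniformly.

Choose $w_0$ such that on $[w_0,\infty)$ we have $|\sigma'|\le1$, $\sigma|\gamma'|/\gamma\le1/5$, and the two sides of \eqref{G1} differ by at most a factor $2$. Let $r$ be large, $w\ge w_0$ and $|w-w_r|\ge s_r$. Then $\sigma(w)\le2|w-w_r|$. The segment between $w$ and $w_r$ therefore contains an interval of length $\sigma(w)/2$ with endpoint $w$, and on this interval $\sigma\le3\sigma(w)/2$. Consequently
\[
|\psi'(w)-r|\ge\frac2{9\sigma(w)}>\frac{|\gamma'(w)|}{\gamma(w)}.
\]
Thus $\ell_r$ increases on $[w_0,w_r-s_r]$ and decreases on $[w_r+s_r,\infty)$. As $r$ is arbitrarily large, the moments of $S$ are finite. For $w\le w_0$ we have $e^{rw}\pk{S>e^w}\le e^{rw_0}=Ce^{\ell_r(w_0)}$. Hence $\limsup_{r\to\infty}\sup_{|y|\ge A}N_r(y)\le Ce^{-A^2/2}$ for all $A\ge1$, with $C$ independent of $A$. This proves the uniform convergence. \QED

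\medskip
Conditioning on $Y$ and using the definition of $N_r$, we obtain for every real $z$ the identity
\begin{equation}\label{key}
\pk{SY>e^{w_r+z}}=\pk{S>e^{w_r}}\,M(r)e^{-rz}\;\E_rN_r\Bigl(\frac{z-Z}{s_r}\Bigr).
\end{equation}
In particular, with $V_r=(Z-z_r)/s_r$ and $r=r(u)$,
\begin{equation}\label{keyB}
\frac{\pk{SY>u}}{B(u)}=\E_re^{-V_r^2/2}+o(1),\quad u\to\infty.
\end{equation}
Since $w_r+z_r$ increases continuously to infinity, $r(u)$ runs through all large reals.

\begin{lemma}\label{conv}
Let $Y$ be a positive rv with finite moments of all positive orders.\\
(a) If $m_{n-1}m_{n+1}/m_n^2\to1$, then $M(n+t)\sim m_n(m_{n+1}/m_n)^t$ uniformly in $t\in[0,1]$.\\
(b) If $rb_r\to\infty$ and $z_{r+1/b_r}-z_{r-1/b_r}=O(b_r)$, then $v(r)=O(b_r^2)$.
\end{lemma}

\pf{Lemma \ref{conv}}
By the convexity of $K$, we have $(m_n/m_{n-1})^t\le M(n+t)/m_n\le(m_{n+1}/m_n)^t$, which gives (a). Convexity also yields
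\[
\log\E_re^{\pm(Z-z_r)/b_r}=K(r\pm1/b_r)-K(r)\mp z_r/b_r\le\frac{z_{r+1/b_r}-z_{r-1/b_r}}{b_r}.
\]
Now (b) follows from $y^2\le e^y+e^{-y}$. \QED

\pf{Theorem \ref{gen}}
\emph{(i)$\Rightarrow$(ii).} If the tails are equivalent, then $\E S^rM^*(r)\sim\E S^rM(r)$, and so $M^*\sim M$. Conversely, let $M^*\sim M$. Fix $t\in\R$. By Taylor's formula, for some $r'$ between $r$ and $r+t/s_r$,
\[
\log\E_re^{tV_r}=K(r+t/s_r)-K(r)-tz_r/s_r=\frac{t^2v(r')}{2s_r^2}.
\]
By (i) and Lemma \ref{kernel}, this stays bounded as $r\to\infty$. Put $V_r^*=(Z^*-z_r)/s_r$, with the same centering $z_r$. Then
\[
\E_r^*e^{tV_r^*}=\frac{M^*(r+t/s_r)}{M^*(r)}\,e^{-tz_r/s_r}\sim\E_re^{tV_r}.
\]
So every sequence $r\to\infty$ has a subsequence along which $V_r$ and $V_r^*$ converge in law, together with their moment generating functions. The two limits have the same everywhere finite moment generating function, and hence the same law, say that of $V$. Apply \eqref{key} with $z=z_r$ to $Y$ and to $Y^*$. Along the subsequence, both $\pk{SY>u}/B(u)$ and $\pk{SY^*>u}/B(u)$ tend to $\E e^{-V^2/2}>0$. Thus the tails are equivalent.

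\emph{(ii)$\Rightarrow$(iii)} is obvious.

\emph{(iii)$\Rightarrow$(iv).} Suppose that (iv) fails. Then $Y$ is not constant, by \eqref{keyB}. Choose $u_j\to\infty$ with $\pk{SY>u_j}\le4^{-j}B(u_j)$ for $j\ge1$, and put
\[
r_j=r(u_j),\qquad y_j=\exp(z_{r_j}),\qquad\pi_j=2^{-j}M(r_j)y_j^{-r_j}.
\]
Since $K$ lies above its tangent at $r_j$, we have $\pi_jy_j^t\le2^{-j}M(t)$ for all $t\ge0$. In particular $\Pi:=\sum_j\pi_j\le1$. Each $y_j$ is strictly below the right endpoint of $Y$, so $y_j^t=o(M(t))$ as $t\to\infty$. By dominated convergence, $\sum_j\pi_jy_j^t=o(M(t))$.

Take $y_0$ with $\eta:=\pk{Y\le y_0}\in(0,1)$. Define the law of $Y^*$ by multiplying the law of $Y$ by $1-\Pi$ on $(0,y_0]$ and then adding an atom of mass $\eta\pi_j$ at each $y_j$. This is a probability law, and $M^*\sim M$ because also $y_0^t=o(M(t))$. However,
\[
\pk{SY^*>u_j}\ge\eta\pi_j\pk{S>u_j/y_j}=\eta2^{-j}B(u_j)\ge\eta2^j\,\pk{SY>u_j},
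\]
so (iii) fails.

\emph{(iv)$\Rightarrow$(i).} By \eqref{keyB}, there are $A,\eta>0$ such that
\begin{equation}\label{mass}
\PP_r\{|Z-z_r|\le As_r\}\ge\eta\quad\text{for all large }r.
\end{equation}
We show that this prevents the mean $z_r$ from moving quickly. Fix an integer $N>e/\eta$, and put $D=5AN$ and $\varepsilon=1/(D+2A)$. We claim that for all large $r$
\begin{equation}\label{slow}
z_{r+\varepsilon/s_r}-z_r\le Ds_r.
\end{equation}
Otherwise, by continuity, there are $t_1,\ldots,t_N\in[r,r+\varepsilon/s_r]$ with $z_{t_k}=z_r+5Aks_r$. The intervals $J_k=[z_{t_k}-2As_r,z_{t_k}+2As_r]$ are disjoint. By Lemma \ref{kernel} we have $s_{t_k}\le2s_r$, so \eqref{mass} gives $\PP_{t_k}\{Z\in J_k\}\ge\eta$. On the event $\{Z\in J_k\}$ we have $Z-z_r\le(D+2A)s_r$, and therefore, by convexity,
\[
\frac{d\PP_r}{d\PP_{t_k}}=e^{-(t_k-r)Z+K(t_k)-K(r)}\ge e^{-(t_k-r)(Z-z_r)}\ge e^{-1}.
\]
Hence $\sum_k\PP_r\{Z\in J_k\}\ge N\eta/e>1$, which is impossible. This proves \eqref{slow}.

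Now let $b_r=3s_r/\varepsilon$ and $r'=r-1/b_r$. Since $s_{r'}\sim s_r$, we have $r'+\varepsilon/s_{r'}\ge r+1/b_r$ for large $r$. Applying \eqref{slow} at $r'$ gives $z_{r+1/b_r}-z_{r-1/b_r}=O(b_r)$, and (i) follows from Lemma \ref{conv}(b). \QED

\pf{Theorem \ref{main}}
For $n\ge2$ we have
\[
\log\frac{m_{n-1}m_{n+1}}{m_n^2}=\int_{n-1}^{n+1}(1-|t-n|)\,v(t)\,dt.
\]
So $v(r)=O(1/r)$ implies \eqref{crit}. Conversely, assume \eqref{crit}. The weights in these integrals form a partition of unity. Summing over $|n-r|\le\sqrt r+1$ gives $z_{r+\sqrt r}-z_{r-\sqrt r}=O(r^{-1/2})$, whence $v(r)=O(1/r)$ by Lemma \ref{conv}(b). In view of \eqref{xr}, condition \eqref{crit} is thus statement (i) of Theorem \ref{gen}, and (b) follows from the equivalence of (i) and (iii).

If \eqref{crit} holds and $m_n^*\sim m_n$, then Lemma \ref{conv}(a) applies to both $Y$ and $Y^*$. It gives $M^*(r)\sim M(r)$ through the reals. Hence (a) follows from the equivalence of (i) and (ii). \QED

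\pf{Theorem \ref{mult}}
Suppose that $SY$ is Weibullian. Applying \eqref{momS} to $SY$ and to $S$ and dividing, we obtain \eqref{WM} with some real $\kappa$. The sequence $m_n^{1/n}\sim c(n/e)^\kappa$ is positive and nondecreasing, so $\kappa\ge0$.

Conversely, assume \eqref{WM}. Then $m_{n+1}/m_n\sim cn^\kappa$, and Lemma \ref{conv}(a) shows that $M(r)\sim h(r)c^r(r/e)^{\kappa r}$ through the reals. Put $z=\log(cr^\kappa)$. For fixed $t$ and $a=t/s_r=t\sqrt{pr}$,
\begin{equation}\label{normal}
\E_re^{t(Z-z)/s_r}\sim\frac{h(r+a)}{h(r)}\exp\Bigl(\kappa(r+a)\log\Bigl(1+\frac ar\Bigr)-\kappa a\Bigr)\to e^{p\kappa t^2/2}.
\end{equation}
So $(Z-z)/s_r$ converges in law to $N(0,p\kappa)$, and the expectation in \eqref{key} tends to $(1+p\kappa)^{-1/2}$. Moreover,
\[
M(r)e^{-rz}\sim h(r)e^{-\kappa r},\qquad\pk{S>x_r}\sim g(x_r)e^{-r/p},\qquad e^{w_r+z}=c(pL)^{-1/p}r^{\kappa+1/p}.
\]
This proves \eqref{formula}, whose right-hand side is of the form \eqref{W}. \QED

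\pf{Theorem \ref{div}}
Suppose that $X=SY$ is Weibullian. Then both factors have finite moments of all positive orders. Under the law tilted by $X^r$ they remain independent. Let $U_r$ and $U_r'$ be $\sqrt r\log Y$ and $\sqrt r\log S$, centered at their means under this law. By \eqref{momS} and the computation \eqref{normal} applied to $X$, the moment generating function of $U_r+U_r'$ converges everywhere to that of a centered normal law. By Jensen's inequality it dominates those of $U_r$ and $U_r'$. So both families are tight and all their powers are uniformly integrable. By Cram\'er's decomposition theorem (Feller (1971), Section XV.8), every limit law of $U_r$ is centered normal, possibly degenerate. The second and third moments of $U_r$ are $rv(r)$ and $r^{3/2}v'(r)$, and \eqref{divc} follows.

Conversely, assume \eqref{divc}. Take $\kappa>\limsup_{r\to\infty}rv(r)$ and put $\Lambda(r)=\kappa(r\log r-r)-K(r)$. For large $r$, the function $r\Lambda''(r)=\kappa-rv(r)$ is bounded away from $0$ and $\infty$. Also $\Lambda'''(r)=o(r^{-3/2})$ and $\Lambda'(r)\to\infty$. At the point $w=\Lambda'(r)$ define
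\[
\psi(w)=rw-\Lambda(r),\qquad\gamma(w)=(r\Lambda''(r))^{-1/2}.
\]
Then
\[
\psi'=r,\quad\psi''=\frac1{\Lambda''},\quad\psi'''=-\frac{\Lambda'''}{(\Lambda'')^3}=o(r^{3/2}),\quad\frac{\gamma'}{\gamma}=-\frac1{2\Lambda''}\Bigl(\frac1r+\frac{\Lambda'''}{\Lambda''}\Bigr)=o(r^{1/2}).
\]
Thus \eqref{G2} holds and $\gamma e^{-\psi}$ eventually decreases to $0$. Choose $S$ with $\pk{S>e^w}=\gamma(w)e^{-\psi(w)}$ for large $w$. Then $w_r=\Lambda'(r)$ and $s_r^2=\Lambda''(r)$. Hence $r=r(u)=u^{1/\kappa}$ and $B(u)=\gamma(w_r)e^{-\kappa r}$.

By \eqref{divc}, $\log\E_re^{tV_r}=t^2v(r)/(2s_r^2)+o(1)$ for each $t$. Considering subsequences along which the bounded ratio $v(r)/s_r^2$ converges, we get
\[
\E_re^{-V_r^2/2}=(1+v(r)/s_r^2)^{-1/2}+o(1)=(r\Lambda''(r)/\kappa)^{1/2}+o(1).
\]
Now \eqref{keyB} gives $\pk{SY>u}\sim\kappa^{-1/2}\exp(-\kappa u^{1/\kappa})$. \QED

\pf{Theorem \ref{rate}}
\emph{Part (a).} The argument adapts Hadamard's three-lines theorem, which is used in the same way in stability estimates for the backward heat equation. Let $r=r(u)$. For $\zeta=t+i\theta$ with $|t|\le r^{1/6}$ put
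\[
\Delta(\zeta)=\frac{M^*(r+\zeta\sqrt r)-M(r+\zeta\sqrt r)}{M(r)}\,e^{-z_r\zeta\sqrt r},\qquad\phi(\theta)=\frac{|\E S^{r+i\theta\sqrt r}|}{\E S^r}.
\]
The moments of $S$ are $\E S^z=L^{-z/p}\Gamma((b+z)/p)/\Gamma(b/p)$. For $x>0$,
\[
2\log\Bigl|\frac{\Gamma(x)}{\Gamma(x+iy)}\Bigr|=\sum_{k\ge0}\log\Bigl(1+\frac{y^2}{(x+k)^2}\Bigr)\ge\int_x^\infty\frac{y^2\,d\tau}{\tau^2+y^2}=|y|\arctan\frac{|y|}x.
\]
It follows that
\begin{equation}\label{phi}
\phi(\theta)\le Ce^{-\theta^2/(2p)}\ \text{ for }|\theta|\le r^{1/4},\qquad\int_{|\theta|>r^{1/4}}\phi(\theta)\,d\theta\le Ce^{-c_1\sqrt r}.
\end{equation}
The Mellin transform of the continuous function $\pk{SY>u}$ is $\E S^zM(z)/z$, and likewise for $Y^*$. Inversion along the line $\operatorname{Re}z=r$ gives
\[
\bigl|\pk{SY^*>u}-\pk{SY>u}\bigr|\le\frac{\E S^r\,M(r)}{2\pi u^r\sqrt r}\int_\R\phi(\theta)|\Delta(i\theta)|\,d\theta.
\]
By \eqref{momS}, the factor before the integral is $O(B(u))$. By Theorem \ref{gen}(iv) it is $O(\pk{SY>u})$. It remains to bound the integral.

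For $|t|\le r^{1/6}$, Taylor's formula and \eqref{ratec} give
\[
K(r+t\sqrt r)-K(r)-z_rt\sqrt r\le\frac{\kappa t^2}{2(1-r^{-1/3})}\le\frac{\kappa t^2}2+C.
\]
Therefore
\begin{equation}\label{Dl}
|\Delta(t+i\theta)|\le Ce^{\kappa t^2/2},\qquad|\Delta(t)|\le Cr^{-\delta}e^{\kappa t^2/2}.
\end{equation}
Define $\theta_0>0$ by $e^{-\kappa\theta_0^2/2}=r^{-\delta}$. On the rectangle $|t|\le r^{1/6}$, $0\le\theta\le\theta_0$, consider the analytic function
\[
F(\zeta)=\Delta(\zeta)\exp\bigl(-\kappa\zeta^2/2+i\kappa\theta_0\zeta-\zeta^2/\theta_0^2\bigr).
\]
The first bound in \eqref{Dl} gives $|F(\zeta)|\le C\exp(\kappa\theta^2/2-\kappa\theta_0\theta-t^2/\theta_0^2)$. This is at most $Cr^{-\delta}$ on the upper side and on the two vertical sides. The second bound gives $|F|\le Cr^{-\delta}$ on the lower side. By the maximum principle $|F(i\theta)|\le Cr^{-\delta}$, so that
\[
|\Delta(i\theta)|\le Ce^{-\kappa(\theta_0-\theta)^2/2},\quad0\le\theta\le\theta_0.
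\]
For $\theta>\theta_0$ we use $|\Delta(i\theta)|\le C$. The integrand is even in $\theta$, so by \eqref{phi} the integral is at most
\[
C\int_\R e^{-\theta^2/(2p)-\kappa(\theta_0-\theta)^2/2}\,d\theta+C\int_{\theta_0}^\infty e^{-\theta^2/(2p)}\,d\theta+Ce^{-c_1\sqrt r}\le C\exp\Bigl(-\frac{\kappa\theta_0^2}{2(1+p\kappa)}\Bigr).
\]
The right-hand side equals $Cr^{-\delta/(1+p\kappa)}$, which proves \eqref{rater}.

\smallskip
\emph{Part (b).} Here $M(r)=\Gamma(1+\kappa r)$, so $v(r)=\kappa^2\sum_{k\ge1}(\kappa r+k)^{-2}\le\kappa/r$. The density of $Z$ is $f(z)=\kappa^{-1}\exp(z/\kappa-e^{z/\kappa})$. We perturb it by oscillations whose frequency corresponds to $\theta_0$. For large $R$ put
\[
a_R=\kappa\log(\kappa R),\qquad\omega=\sqrt{2\delta R\log R/\kappa},\qquad\rho_R(z)=\exp\bigl(-\sqrt R\,(z-a_R)^2+i\omega(z-a_R)\bigr).
\]

We first estimate the effect of $\rho_R$ on the moments. Let $0\le r\le Re^{1/\log R}$. In $\int e^{rz}f(z)\rho_R(z)\,dz$ move the line of integration to $\operatorname{Im}z=\tau:=\kappa\omega/R$. Since $\int e^{rz}|f(z+i\tau)|\,dz=M(r)\cos(\tau/\kappa)^{-1-\kappa r}$, we obtain
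\begin{equation}\label{m1}
|\E_r\rho_R(Z)|\le e^{\sqrt R\tau^2-\omega\tau}\cos(\omega/R)^{-1-\kappa r}\le Ce^{-2\delta\log R+\delta\log R}=CR^{-\delta}.
\end{equation}
Now let $r=Re^d$ with $d>1/\log R$. Under $\PP_r$, the rv $e^{Z/\kappa}$ is gamma with shape $1+\kappa r$. We split according to whether it exceeds $\kappa re^{-d/2}$, that is, whether $Z>a_R+\kappa d/2$. Chernoff's bound gives, for large $R$,
\begin{equation}\label{m2}
|\E_r\rho_R(Z)|\le e^{-\sqrt R\kappa^2d^2/4}+e^{-c_1r\min(d,1)^2}\le R^{-1}r^{-\delta}.
\end{equation}

Take $R_1$ large and $R_{j+1}=R_j^2$, and let $\log Y^*$ have density
\[
f^*=f\cdot\Bigl(1+\frac12\sum_{j\ge1}\operatorname{Re}\rho_{R_j}+\varepsilon_0\mathbf 1_{(-\infty,0]}\Bigr),
\]
where the constant $\varepsilon_0$ makes the integral equal to $1$. If $R_1$ is large, then $\sum_j|\rho_{R_j}|\le3/2$, and \eqref{m1} with $r=0$ gives $|\varepsilon_0|\le1/4$. So $f^*\ge0$. Summing \eqref{m1} and \eqref{m2} over $j$ yields
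\[
\Bigl|\frac{M^*(r)}{M(r)}-1\Bigr|\le C\sum_{j:\,R_j\ge r/2}R_j^{-\delta}+r^{-\delta}\sum_jR_j^{-1}+\frac1{M(r)}=O(r^{-\delta}),
\]
so \eqref{ratec} holds.

We turn to the tail. Let $R=R_j$ and $u=(R/p)^{1/p}e^{a_R}$. Since $z_r=\kappa\log(\kappa r)+o(1)$, we have $r(u)\sim R$ as $j\to\infty$. The ratio in \eqref{rater} is the conditional expectation of $f^*(Z)/f(Z)$ given $SY>u$. Given this event, $Z-a_R$ has a density proportional to $e^{y/\kappa-R\Phi(y)}$, where
\[
\Phi(y)=\kappa(e^{y/\kappa}-1)+(e^{-py}-1)/p,\qquad\Phi(0)=\Phi'(0)=0,\quad q:=\Phi''(0)=p+1/\kappa.
\]
In the integral $\int\exp(y/\kappa-R\Phi(y)-\sqrt Ry^2+i\omega y)\,dy$ move the line of integration and put $y=t/\sqrt R+i\omega/(qR)$. For fixed $t$ we have $R|y|^3\to0$ and $\sqrt R|y|^2\to0$, so the exponent equals
\[
-\frac{\omega^2}{2qR}-\frac{qt^2}2+o(1).
\]
Its real part is concave in $t$. After adding $\omega^2/(2qR)$ it is therefore bounded by $C-c_1|t|$ for large $R$, and dominated convergence applies. The normalizing integral is treated in the same way on the real line. Hence
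\[
\E\bigl(\rho_R(Z)\mid SY>u\bigr)\sim e^{-\omega^2/(2qR)}=R^{-\delta/(1+p\kappa)}.
\]
The conditional probability of $|Z-a_R|>1$ is $O(e^{-c_1R})$. For $k\ne j$ we have $|a_{R_k}-a_R|\ge(\kappa/2)\log R$. So on $|z-a_R|\le1$ the remaining terms of $f^*/f-1$ add up to $O(e^{-c_1\log^2R})$. Consequently, along our sequence,
\[
\frac{\pk{SY^*>u}}{\pk{SY>u}}-1\sim\frac12\,r(u)^{-\delta/(1+p\kappa)},
\]
which proves (b). \QED

\pf{Theorem \ref{chaos}}
Necessity and the tail formula follow from \eqref{momS}, applied to $X$ conditioned on $X>0$. For sufficiency, write $f(\xi)=|\xi|^\alpha f(\xi/|\xi|)$ and $\mathcal NY=|\mathcal N|\operatorname{sign}(\mathcal N)Y$. In both cases, given $X>0$, the rv $X$ is the product of a Weibullian rv, with some exponent $p$, and an independent positive rv. By \eqref{momS}, the moments of the latter have the form \eqref{WM} with $\kappa-1/p$ in place of $\kappa$. As in the proof of Theorem \ref{mult}, $\kappa-1/p\ge0$, and that theorem applies. \QED

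\pf{Theorem \ref{fbm}}
By self-similarity, $Q_T^{1/H}$ has the law of $ST$, where $S=Q_1^{1/H}>0$. By \eqref{Q1}, $S$ satisfies \eqref{W} with $p=2H$, $L=1/2$ and $g(x)=C_Hx^{H\beta}$. Positive powers preserve the Weibullian class and tail equivalence. Hence (a) and (b) follow from Theorems \ref{mult} and \ref{main}.

In case (c), the disc $|z|\le\lambda$ meets the line $\operatorname{Re}z=\lambda$ only at $\lambda$. So $\E e^{zT}=\sum_nm_nz^n/n!$ extends to a slightly larger disc in which its only singularity is the pole at $\lambda$. Subtracting the principal part, we find
\[
m_n\sim\frac{A\,n^{k-1}\,n!}{(k-1)!\,\lambda^n}.
\]
This is \eqref{WM} with $\kappa=1$, $c=1/\lambda$ and $h(n)=A\sqrt{2\pi}\,n^{k-1/2}/(k-1)!$. The claim is now \eqref{formula} at the level $u^{1/H}$. \QED

\begin{thebibliography}{99}

\bibitem{AD} Arendarczyk, M., D\c{e}bicki, K. (2011) Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli}, {\bf 17}, 194--210.

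\bibitem{BKR} Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993) Densities with Gaussian tails. \emph{Proc. London Math. Soc.} {\bf 66}, 568--588.

\bibitem{BKS} Balkema, A.A., Kl\"uppelberg, C., Stadtm\"uller, U. (1995) Tauberian results for densities with Gaussian tails. \emph{J. London Math. Soc.} {\bf 51}, 383--400.

\bibitem{BMP} Barlow, R.E., Marshall, A.W., Proschan, F. (1963) Properties of probability distributions with monotone hazard rate. \emph{Ann. Math. Statist.} {\bf 34}, 375--389.

\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987) \emph{Regular Variation}. Cambridge University Press, Cambridge.

\bibitem{DFH} D\c{e}bicki, K., Farkas, J., Hashorva, E. (2013) Random scaling of Gumbel risks. arXiv:1312.7132.

\bibitem{EOW} Engelke, S., Opitz, T., Wadsworth, J. (2019) Extremal dependence of random scale constructions. \emph{Extremes}, {\bf 22}, 623--666.

\bibitem{FY} Feigin, P.D., Yashchin, E. (1983) On a strong Tauberian result. \emph{Z. Wahrsch. Verw. Gebiete}, {\bf 65}, 35--48.

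\bibitem{F} Feller, W. (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.

\bibitem{HKP} Hashorva, E., Korshunov, D., Piterbarg, V.I. (2015) Asymptotic expansion of Gaussian chaos via probabilistic approach. \emph{Extremes}, {\bf 18}, 315--347.

\bibitem{HP} Hashorva, E., Pakes, A.G. (2010) Tail asymptotics under beta random scaling. \emph{J. Math. Anal. Appl.} {\bf 372}, 496--514.

\bibitem{HPT} Hashorva, E., Pakes, A.G., Tang, Q. (2010) Asymptotics of random contractions. \emph{Insurance Math. Econom.} {\bf 47}, 405--414.

\bibitem{HW} Hashorva, E., Weng, Z. (2014) Tail asymptotic of Weibull-type risks. \emph{Statistics}, {\bf 48}, DOI 10.1080/02331888.2013.800520.

\bibitem{JMRS} Jacobsen, M., Mikosch, T., Rosi\'nski, J., Samorodnitsky, G. (2009) Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} {\bf 19}, 210--242.

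\bibitem{J} Janson, S. (2010) Moments of Gamma type and the Brownian supremum process area. \emph{Probab. Surveys}, {\bf 7}, 1--52.

\bibitem{K} Kasahara, Y. (1978) Tauberian theorems of exponential type. \emph{J. Math. Kyoto Univ.} {\bf 18}, 209--219.

\bibitem{P} Piterbarg, V.I. (1996) \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, Providence.

\bibitem{R} Rootz\'en, H. (1987) A ratio limit theorem for the tails of weighted sums. \emph{Ann. Probab.} {\bf 15}, 728--747.

\bibitem{ST} Stadtm\"uller, U., Trautner, R. (1979) Tauberian theorems for Laplace transforms. \emph{J. Reine Angew. Math.} {\bf 311/312}, 283--290.

\end{thebibliography}

\end{document}
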